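# Optimal Revenue Debiasing in Multi-Armed Bandit Algorithms for Search Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine that learns click probabilities with a multi-armed bandit (MAB) algorithm can undercharge through sample selection bias and overcharge through "estimation of the largest mean" (ELM) bias. For $n$ ads and $T$ learning impressions, Xu, Qin and Liu bounded the undercharge by $O(\sqrt{n\log T/T})$. We give a mechanism in their framework whose expected revenue is within $O(\sqrt{n/T})$ of the oracle revenue *in both directions*, for all bids and click probabilities. This rate is optimal for $n\ge3$. We also show that the learning regret needed to remove ELM bias is governed by the inverse gaps among the losing ads. Our upper and lower bounds on this cost agree up to a logarithm instance by instance, and up to a constant when the losing ads are tied.

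## 1 Introduction

In a pay-per-click second price (SP) auction, the winner's price depends on the click probability of its strongest rival. A low regret MAB algorithm seldom displays that rival, so it may find the right winner and still set the wrong price.

Xu, Qin and Liu [20] studied this problem for a learning stage of length $T$ followed by an auction stage. Their main result (Theorem 3.1 and Corollary 3.1 of [20]) bounds the per-impression revenue loss after debiasing by $O(\sqrt{n\log T/T})$, and by $O(n/T)$ once $T$ passes a gap-dependent threshold. These bounds are one-sided, and a one-sided bound can be met by charging the winner its whole bid. When the losing ads are tied, their bound on the overcharge under adaptive learning decays only like $1/\sqrt{\log T}$. They suggest that low regret and good incentives may conflict.

We strengthen their revenue theorem and quantify that conflict.

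- The worst-case bound becomes two-sided and loses its logarithm. The resulting rate $\sqrt{n/T}$ is optimal for $n\ge 3$.
- Above a threshold of the same form as theirs, the loss drops from $O(n/T)$ to any prescribed power of $1/T$.
- Keeping the bias below $\eta$ requires a losing ad at distance $g$ from the runner-up to receive order $1/(g+\eta)$ impressions in expectation. Our regret matches this requirement up to a logarithm.
- With tied losers and learning regret $R$, the best bias is $\Theta(n/R)$ for $n\log T\le R\le\sqrt{nT}$.

## 2 Setting

There is one slot and there are $n\ge2$ ads. Ad $k$ has a bid $b_k\in(0,1]$, an unknown click-through rate (CTR) $\rho_k\in[0,1]$, and a score $s_k=b_k\rho_k$. Clicks are independent. For the analysis we order the ads so that $s_1\ge\dots\ge s_n$, allowing ties. The oracle SP auction earns $s_2$ per impression. Write

$$\Delta_k=s_1-s_k,\qquad g_k=s_2-s_k\ \ (k\ge3),\qquad H=\sum_{k\ge2}\Delta_k^{-2},\qquad \varepsilon=\sqrt{n/T},$$

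with $g_3=\infty$ if $n=2$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $C$ is a sufficiently large absolute constant.

### 2.1 Two-Stage Mechanisms

A *mechanism* receives the bids and allocates $T$ impressions adaptively, giving $T_k$ of them to ad $k$. It then names a winner $i$ and one per-click price $p\in[0,b_i]$, both fixed for the whole auction stage. It may use internal randomness.

This is the framework of [20] with the learning rule and the estimators left free. An SP auction on estimated CTRs always produces such a pair $(i,p)$. Conversely, let $\beta=\min_k b_k$, and give ad $i$ the estimated score $\beta$ and all others the estimated score $\beta p/b_i$. The SP auction, with ties resolved for $i$, then produces $(i,p)$.

**Definition 2.1.** The *expected revenue loss* is $\mathrm{Loss}=s_2-\mathbb E[\rho_ip]$. The *welfare loss* is $\mathbb E\Delta_i$. The *learning regret* is $R=\sum_k\Delta_k\mathbb ET_k$.

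As in [20], revenue and incentives refer to the auction stage only.

### 2.2 Two MAB Algorithms

We use two published results. Both apply to scores, since keeping each click on ad $k$ with probability $b_k$ gives a Bernoulli reward of mean $s_k$.

**Median Elimination** [9]. Given a set $S$ and $a,\delta\in(0,1/2]$, this algorithm uses at most $O(|S|a^{-2}\log(1/\delta))$ impressions. With probability at least $1-\delta$ it returns $j\in S$ with $s_j\ge\max_{k\in S}s_k-a$.

**MOSS** [2]. On a set $S$ with horizon $N\ge|S|$, this algorithm has expected regret at most $49\sqrt{|S|N}$. Its *recommendation* is the ad shown at a uniformly random one of the $N$ impressions. The expected score of the recommendation is therefore within $49\sqrt{|S|/N}$ of the best in $S$.

### 2.3 Related Work

The closest work is [20], from which we take the model and the use of held-out clicks. The sign of sample selection bias is studied in [17], and Wang, Chen and Lu [19] find its leading term for stable index algorithms. These papers treat individual means, whereas a price involves a maximum, a ratio and a cap. The ELM problem goes back at least to [6]. For estimation error and interval length, the optimal dependence on regret is $R^{-1/2}$ [18, 15]. We find that the bias of the price scales as $R^{-1}$.

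A different line of work studies cumulative performance with payments in every round. It includes $T^{2/3}$ barriers for deterministic truthful mechanisms [5, 8], randomized mechanisms that avoid them [4], and one-sided $\sqrt T$ revenue bounds for myopic advertisers [10]. The $T^{2/3}$ lower bound of [12] concerns the expected maximum of realized welfare, agent and seller regrets, and does not restrict bias.

Our mechanism borrows several ideas. Its elimination rounds follow [13], its confidence levels are modeled on [2], and its reciprocal estimator is classical [7]. Refining nested intervals only until they exclude a random threshold is a device from exact simulation [16, 14]. Random thresholds also appear in payment rules [1], and give a similar saving of samples in replicable testing [11].

## 3 Revenue and Estimation Bias

This section states the revenue guarantee and then describes the mechanism.

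The intuition is as follows. Locating a price to accuracy $a$ takes about $a^{-2}$ impressions per rival. Suppose the price will be rounded to a grid at random, which preserves its mean. Accuracy $a$ then matters only if a rounding threshold lies within $a$ of the price. The probability of this is proportional to $a$, so the expected cost falls to order $a^{-1}$.

### 3.1 Revenue Analysis

The mechanism $\mathcal M(\lambda,w)$ has a confidence parameter $\lambda\ge1$ and a rounding mesh $w\in\{0\}\cup\{1,\frac12,\frac13,\dots\}$. The value $w=0$ means no rounding. We say that $T$ is *above threshold* if $\lambda\ge\log T$ and $T\ge C\lambda H$.

**Theorem 3.1.** *Let $T\ge Cn\lambda$. On every instance, $\mathcal M(\lambda,w)$ has the following properties.*

*(a) $|\mathrm{Loss}|\lesssim\sqrt{n/T}$ and $\mathbb E\Delta_i\lesssim\sqrt{n/T}$.*

*(b) Above threshold, $\mathrm{Loss}\lesssim e^{-\lambda}$. If in addition $g_3\ge C\sqrt\lambda\,\varepsilon$, then $|\mathrm{Loss}|\lesssim e^{-\lambda}$.*

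*(c) If $w>0$, then $R\lesssim\sqrt{\lambda nT}/w$.*

*(d) Above threshold,*

$$R\lesssim\lambda\sum_{k\ge2}\frac1{\Delta_k}+\lambda\sum_{k\ge3}\frac{\Delta_2}{(g_k+\varepsilon)(g_k+\varepsilon+ws_1)}.$$

**Theorem 3.2.** *For $T\ge n\ge3$, every mechanism has an instance with $\mathrm{Loss}\ge\frac1{72}\sqrt{n/T}$.*

The proofs are in Sections 5.2 and 5.3 of the appendix. The logarithm disappears from (a) because the price is confined to nested intervals, so a failed estimate costs only the width of the previous interval. For (b), the final estimate uses fresh clicks and rarely needs to be clipped.

**Remark 3.1.** Taking $\lambda=\alpha\log T$ with $\alpha\ge1$ gives loss $O(T^{-\alpha})$ above threshold. If $H$ is known, taking $\lambda=T/(2CH)$ gives loss $e^{-\Omega(T/H)}$ for $T\ge 2CH\log T$. For fixed $\alpha$, our threshold has the order of the adaptive threshold of [20] when $b_1$ is comparable to the bid cap. Part (a) needs no lower bound on any CTR, while [20] assumes $T\ge4n\rho_1^{-2}\log T$. The bounds of [20] cover whole classes of learning rules, and ours concern one designed rule. Section 4.2 shows that their adaptive class cannot satisfy (a) with any estimator.

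The same rate holds for any fixed number of slots, a setting left open in [20]. Suppose that there are $d<n$ slots, and that ad $k$ in slot $j$ is clicked with probability $\theta_j\rho_k$, where $1=\theta_1\ge\dots\ge\theta_d\ge 0$.

**Corollary 3.1.** *If $\lfloor T/d\rfloor\ge Cn$, there is a mechanism whose expected revenue is within $O(\sqrt{nd/T}\sum_jj\theta_j)$ of the oracle generalized SP revenue $\sum_j\theta_js_{j+1}$.*

### 3.2 The Debiasing Mechanism

Put

$$a_\ell=2^{-\ell},\qquad L_\ell=\lambda+\log\max(1,a_\ell^2/\varepsilon^2),\qquad m_\ell=\lceil L_\ell/a_\ell^2\rceil.$$

*Round $\ell$* on a set $S_\ell$ has three steps.

1. Run Median Elimination on $S_\ell$ with accuracy $a_\ell$ and failure probability $e^{-2L_\ell}$. Call its output the reference ad.
2. Show each $k\in S_\ell$ another $m_\ell$ times. Let $\hat s_k$ be $b_k$ times its click frequency on these impressions, and let $\hat M_\ell$ be the estimate of the reference ad.
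3. Set $S_{\ell+1}=\{k\in S_\ell:\hat s_k\ge\hat M_\ell-2a_\ell\}$.

Fix an absolute $K\ge3$ such that $c_\ell=K|S_\ell|m_\ell$ covers these impressions and $m_\ell$ more. Round $\ell$ is *affordable* if $c_1+\dots+c_\ell\le T/4$. Round 1 is affordable because $T\ge Cn\lambda$. Selection and pricing each run their own sequence of rounds.

**Selection.** Start with all ads. If $\lambda\ge\log T$, run rounds while at least two ads remain and the next round is affordable. Then, in every case, run MOSS on the remaining ads for $\lfloor T/4\rfloor$ impressions. Its recommendation is the winner $i$.

**Pricing.** We compute the price as a fraction $X$ of $b_i$. Start with $S_1=\{1,\dots,n\}\setminus\{i\}$ and $I_0=[0,1]$. In round $\ell$, also show the winner $m_\ell$ times to get a score estimate $\hat y_\ell$, and form the closed interval

$$I_\ell=\{x\in I_{\ell-1}:|\hat y_\ell x-\min(\hat y_\ell,\hat M_\ell)|\le60a_\ell\}.$$

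If $I_\ell$ is empty, return $X=\min I_{\ell-1}$. Otherwise go on to round $\ell+1$, unless one of the following holds:

- **(S)** $\hat y_\ell-\hat M_\ell\ge60a_\ell$, and either $|S_{\ell+1}|=1$ or $a_\ell\le\varepsilon$;
- **(B)** round $\ell+1$ is not affordable.

In that case put $\tau=\ell$, $S=S_{\tau+1}$ and $m=m_\tau$, and take a *final step*.

1. Run MOSS on $S$ for $|S|m$ impressions, with recommendation $j$. Put $\sigma=49/\sqrt m$ if $|S|\ge2$, and $\sigma=0$ otherwise.
2. Show $j$ another $m$ times. Let $Z$ be its empirical score on these impressions plus $\sigma$.
3. Show $i$ another $m$ times, observe $N$ clicks, and put $y=b_i(N+1)/(m+1)$.
4. Return the point $X\in I_\tau$ nearest to $\tilde X=Z/y$.

**Rounding.** If $w=0$, set $p=b_iX$. Otherwise draw $U$ uniformly from $[0,1)$ in advance and set $p=b_i\phi(X)$, where $\phi(x)=w\lfloor x/w+U\rfloor$. *End pricing as soon as $\phi$ is constant on the current nonempty interval.* Since $X$ would lie in that interval, this does not change $p$.

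The two sequences of rounds, the selection run of MOSS, and the final step each use at most $T/4$ impressions. Unused impressions go to the winner.

For $x\in[0,1]$ we have $\phi(x)\in[0,1]$, $\mathbb E\phi(x)=x$ and $|\phi(x)-x|\le w$. Rounding thus saves impressions without changing expected revenue or utility. With $w=1/100$, it moves the price once, by at most one percent of the bid.

## 4 Advertisers' Utilities and the Cost of ELM Debiasing

We now show that the mechanism has good incentives and that its extra exploration is necessary. The proofs are in Section 5.3.

**Example 4.1.** In the *tied instance*, $n\ge3$, all bids are $1$, $\rho_1=1$, and $\rho_2=\dots=\rho_n=1/2$. The winner is easy to find, and standard MAB algorithms have regret $O(n\log T)$.

### 4.1 Player-Regret Analysis

An advertiser $k$ with per-click value $v\in(0,1]$ has utility $\mathbb E[\rho_k(v-p)\mathbf 1\{i=k\}]$. Its *player-regret* is the most it can gain by replacing the bid $v$ with another bid in $(0,1]$, the other bids being fixed.

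**Theorem 4.1.** *If $T\ge Cn\lambda$, every advertiser has player-regret $O(\sqrt{n/T})$ under $\mathcal M(\lambda,w)$.*

For comparison, [20] obtains $O(\sqrt{n\log T/T})$ with uniform learning, whose regret is linear. Its bound for adaptive learning with tied losers has order $1/\sqrt{\log T}$.

**Theorem 4.2.** *Suppose a mechanism has player-regret at most $r$ and welfare loss at most $\omega\in(0,1)$ on all instances. For an integer $J\ge1$, put $\eta=(J+2)(r+\omega^{1-1/J})$. If $\eta\le1/32$, then $R\ge(n-1)/(256\eta)$ on the tied instance.*

Fix $n\ge 3$ and take $J=2$. Logarithmic regret and polynomially small welfare loss then force player-regret $\Omega(1/\log T)$, whatever the estimator. This confirms the trade-off suggested in [20].

### 4.2 Optimal Reduction of ELM Bias

The next bound holds at each individual instance.

**Theorem 4.3.** *Suppose a mechanism has $|\mathrm{Loss}|\le\eta$ on all instances, where $\eta>0$. Take any instance and any $k\ge3$ with $g_k+8\eta\le\Delta_2$ and $2(g_k+4\eta)\le b_k\min(\rho_k,1-\rho_k)$. Then*

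$$\mathbb ET_k+1\ge\frac{b_k^2\rho_k(1-\rho_k)}{8(g_k+4\eta)}.$$

**Remark 4.1.** Suppose the bids are bounded away from $0$ and the CTRs from $0$ and $1$, and let constants depend on these bounds. An ad that violates either condition has $\Delta_2/(g_k+\eta)=O(1)$. Hence

$$R+n\gtrsim\sum_{k\ge3}\frac{\Delta_2}{g_k+\eta}.$$

Take $\eta$ of order $\varepsilon$, a fixed $w>0$, and $\lambda=\log T$. The second term of Theorem 3.1(d) is then necessary up to the factor $\log T$. The first term is the usual regret bound of UCB.

**Corollary 4.1.** *Let $T\ge4Cn\log T$, $\varepsilon\le\eta\le C^{-1/2}$ and $w>0$. There is a mechanism with $|\mathrm{Loss}|\lesssim\eta$, player-regret $O(\eta)$ and welfare loss $O(\varepsilon)$ on all instances, and with*

$$R\lesssim\sum_{k\ge2}\frac{\log T}{\Delta_k}+\frac n{w\eta}\qquad\text{whenever }T\ge CH\log T.$$

*Consequently, for $n\log T\le B\le\sqrt{nT}$, the best worst-case $|\mathrm{Loss}|$ among mechanisms with regret $O(B)$ on the tied instance has order $n/B$.*

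Taking $\eta=1/\log T$ shows that the player-regret bound following Theorem 4.2 is also tight.

Our guarantees concern expected payments, as do those of [20], and do not assert that the realized price concentrates at the same rate. We leave open whether the logarithm in Remark 4.1 is needed. We have not optimized the constants or the dependence on the number of slots.

## 5 Appendix

### 5.1 Elimination and Selection

For $r\le\ell$ we have $L_{\ell+1}\le L_\ell\le L_r\le(1+2(\ell-r))L_\ell$. Also $e^{-L_\ell}=e^{-\lambda}\min(1,\varepsilon^2/a_\ell^2)$. Summing geometric series gives

$$\sum_{r\le\ell+1}m_r\lesssim m_\ell,\qquad\sum_{r\le\ell}a_rm_r\lesssim a_\ell m_\ell,\qquad\sum_\ell a_\ell e^{-L_\ell}\lesssim\varepsilon.\tag{5.1}$$

Let $\ell_0$ be the first index with $a_{\ell_0}\le\sqrt\lambda\,\varepsilon$. Then $a_{\ell_0}>\sqrt\lambda\,\varepsilon/2$ and $L_{\ell_0}\le2\lambda$, so

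$$n\sum_{\ell\le\ell_0}a_\ell m_\ell+a_{\ell_0}T\lesssim\sqrt{\lambda nT}.\tag{5.2}$$

If $\lambda\ge\log T$, then $m_\ell\lesssim\lambda/a_\ell^2$ for every $\ell$.

Call round $\ell$ *sound* if both of the following hold:

- the reference ad has score within $a_\ell$ of the best in $S_\ell$;
- the estimates of the reference ad, of the lowest-numbered ad in $S_\ell$, and (in pricing) of the winner are within $a_\ell$ of their scores.

Call the round *clean* if it is sound and all its estimates are within $a_\ell$ of their scores.

**Lemma 5.1.** *Let $M=\max_{k\in S_1}s_k$.*

*(i) Given the past, round $\ell$ is unsound with probability at most $7e^{-2L_\ell}$. If $\lambda\ge\log T$, all rounds of the sequence are clean with probability at least $1-e^{-\lambda}$.*

*(ii) If rounds $1,\dots,\ell$ are sound, then $S_{\ell+1}$ contains the lowest-numbered ad of $S_1$, and $|\hat M_\ell-M|\le2a_\ell$.*

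*(iii) If rounds $1,\dots,\ell-1$ are clean, then $M-s_k\le10a_\ell$ for all $k\in S_\ell$.*

*Proof.* By Hoeffding's inequality, each estimate fails with probability at most $2e^{-2L_\ell}$. This gives the first bound in (i), and shows that a round is unclean with probability at most $5|S_\ell|e^{-2\lambda}$. The executed rounds satisfy $\sum|S_\ell|\le T/12$, so the total is at most $Te^{-2\lambda}\le e^{-\lambda}$.

For (ii), use induction. In a sound round, $M-2a_\ell\le\hat M_\ell\le M+a_\ell$. The lowest-numbered ad has estimate at least $M-a_\ell$, so it survives.

Part (iii) is trivial for $\ell=1$. Otherwise, a survivor of round $\ell-1$ has $s_k\ge\hat M_{\ell-1}-3a_{\ell-1}\ge M-5a_{\ell-1}$. ∎

**Lemma 5.2.** *Selection gives $\mathbb E\Delta_i\lesssim\varepsilon$ and has regret $O(\sqrt{\lambda nT})$. Above threshold, $\Pr(i\ne1)\le e^{-\lambda}$ and the regret is $O(\lambda\sum_{k\ge2}\Delta_k^{-1})$.*

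*Proof.* If $\lambda<\log T$, this is the MOSS guarantee. Otherwise an unclean round occurs with probability at most $e^{-\lambda}\le1/T$. That event adds at most $1$ to the regret and $1/T$ to $\mathbb E\Delta_i$.

Suppose all rounds are clean. Ad 1 survives, so MOSS has regret $O(\sqrt{nT})$ and its recommendation has expected gap $O(\varepsilon)$. The rounds have regret at most $10\sum a_\ell c_\ell$, which is $O(\sqrt{\lambda nT})$ by (5.2).

An ad $k\ge2$ belongs to $S_\ell$ only if $a_\ell\ge\Delta_k/10$. Such ads make up at least half of $S_\ell$ when $|S_\ell|\ge2$. Summing over these indices $\ell$, including a round about to be refused, gives

$$\sum c_\ell\lesssim\lambda H,\qquad\sum a_\ell c_\ell\lesssim\lambda\sum_{k\ge2}\Delta_k^{-1}.$$

Above threshold no round is refused, so only ad 1 remains and MOSS has no regret. ∎

### 5.2 Proof of the Revenue Theorem

Condition on the winner $i$, and write

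$$s=s_i,\qquad\rho=\rho_i,\qquad M=\max_{k\ne i}s_k,\qquad V=\min(s,M).$$

Choose $x^*\in[0,1]$ with $sx^*=V$. We analyze the *full run* of pricing, in which the early termination due to rounding is disabled. It is independent of $U$, and the expected revenue is $s\,\mathbb EX$.

For all $x\in[0,1]$ and real $u,z$,

$$\big|(ux-\min(u,z))-(sx-V)\big|\le|u-s|+\max(|u-s|,|z-M|).\tag{5.3}$$

By Lemma 5.1(ii), if rounds $1,\dots,\ell$ are sound, then

$$\{x\in[0,1]:|sx-V|\le57a_\ell\}\subseteq I_\ell\subseteq\{x:|sx-V|\le63a_\ell\}.\tag{5.4}$$

In particular $x^*\in I_\ell$.

**Lemma 5.3.** *Condition on a history through round $\tau$ in which all rounds are sound. Write $a=a_\tau$ and $L=L_\tau$. Then $M\le\mathbb EZ\le M+\sigma$, and the following hold.*

*(i) $|s\,\mathbb EX-V|\lesssim m^{-1/2}$.*

*(ii) If $s-M\ge57a$ and $s_k\ge M-5a$ for all $k\in S$, then $|s\,\mathbb EX-\mathbb EZ|\lesssim ae^{-L}$.*

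*Proof.* The best score in $S$ is $M$, so MOSS gives $0\le\mathbb E(M-s_j)\le\sigma$. This proves the bounds on $\mathbb EZ$.

(i) Put $x'=\min(1,\tilde X)$, so that $yx'=\min(y,Z)$. The point $X$ is the projection of $x'$ onto an interval containing $x^*$. Hence (5.3) gives

$$|sX-V|\le|sx'-V|\le2|y-s|+|Z-M|.$$

Both terms have expectation $O(m^{-1/2})$.

(ii) Here $V=M$ and $\rho\ge s\ge a$. Put $q=(m+1)\rho$ and $Q=q/(N+1)$. Then $s\tilde X=ZQ$, and $Z$ and $Q$ are independent. The binomial formula gives

$$\mathbb E\frac1{(N+1)\cdots(N+r)}=\frac{\Pr(\mathrm{Bin}(m+r,\rho)\ge r)}{(m+1)\cdots(m+r)\rho^r}\le q^{-r}.$$

The case $r=1$ gives $\mathbb EQ=1-(1-\rho)^{m+1}$. The quantity $(N+1)^{-2}$ is at most each of

$$\frac2{(N+1)(N+2)}\qquad\text{and}\qquad\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}.$$

Therefore $\mathbb EQ^2\le\min(2,1+3/q)$, and $\mathbb E(Q-1)^2\le3/q+2e^{-q}\le4/q$. Since $\sigma\le49a$, $M\le\rho$ and $1/m\le a^2$,

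$$\mathbb E(s\tilde X-M)^2\le2\,\mathbb E(Z-M)^2\,\mathbb EQ^2+2M^2\,\mathbb E(Q-1)^2\lesssim a^2.\tag{5.5}$$

Let $G$ be the event that the click frequencies in parts 2 and 3 of the final step are both within $a$ of their means. Then $\Pr(G^c)\le4e^{-2L}$. On $G$ we have $|y-s|\le2a$ and $|Z-M|\le55a$. It follows that $Z\le y$, so $\tilde X\in[0,1]$, and

$$|s\tilde X-M|\le|s-y|+|Z-M|\le57a.$$

By (5.4), $X=\tilde X$ on $G$. In all cases $|X-\tilde X|\le|x^*-\tilde X|$. Cauchy–Schwarz and (5.5) now give

$$|s\,\mathbb EX-s\,\mathbb E\tilde X|\le\mathbb E\big[|s\tilde X-M|\,\mathbf 1_{G^c}\big]\lesssim ae^{-L}.$$

Finally, $\mathbb EZ\le M+\sigma\le\rho$ and $\rho\ge a\ge1/m$. The function $x\mapsto xe^{-mx}$ decreases for $x\ge1/m$, so

$$|s\,\mathbb E\tilde X-\mathbb EZ|=(1-\rho)^{m+1}\mathbb EZ\le\rho e^{-m\rho}\le ae^{-ma}\le ae^{-L}.\qquad∎$$

**Lemma 5.4.** *For every winner $i$, pricing gives $|s\,\mathbb EX-V|\lesssim\varepsilon$.*

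*Proof.* If round $\ell$ is the first unsound round, then $X\in I_{\ell-1}$, so $|sX-V|\le63a_{\ell-1}$. By Lemma 5.1(i) and (5.1), these events contribute $O(\varepsilon)$ in total.

Suppose all rounds are sound, so that the final step is reached. If (S) holds with $|S|=1$, then $s-M\ge57a_\tau$ and the remaining ad has score $M$. Hence $\mathbb EZ=M=V$, and Lemma 5.3(ii) bounds the error by $O(a_\tau e^{-L_\tau})=O(\varepsilon)$.

In every other case,

$$m_\tau\gtrsim\varepsilon^{-2}.\tag{5.6}$$

Indeed, either $a_\tau\le\varepsilon$, or (B) holds and $T/4<Kn\sum_{r\le\tau+1}m_r\lesssim nm_\tau$. Lemma 5.3(i) finishes the proof. ∎

**Proof of Theorem 3.1(a).** We have $V=s_2$ if $i\le2$, and $V=s_i$ otherwise. Thus $0\le s_2-V\le\Delta_i$. Apply Lemmas 5.2 and 5.4. ∎

**Proof of Theorem 3.1(b).** Outside an event of probability at most $2e^{-\lambda}$, the winner is ad 1 and all pricing rounds are clean. This event is determined before the final step, and off it $M=s_2$.

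We claim that $\Delta_2\ge57a_\tau$. This is immediate if (S) holds. Suppose that (B) holds and $\Delta_2<57a_\tau$. For $\ell\le\tau+1$, every $k\in S_\ell$ then has $\Delta_k\le\Delta_2+10a_\ell\le124a_\ell$. Hence $\sum_{\ell\le\tau+1}c_\ell\lesssim\lambda H$, which contradicts (B) for large $C$.

By the claim and Lemma 5.1(iii), Lemma 5.3(ii) applies. Since $\mathbb EZ\ge s_2$, we get $\mathrm{Loss}\lesssim e^{-\lambda}$.

If $|S|\ge2$, then $S$ contains an ad $k\ge3$, so $g_3\le5a_\tau$. In this case (5.6) holds, and it gives $a_\tau\lesssim\sqrt\lambda\,\varepsilon$. The additional hypothesis therefore forces $|S|=1$. Then $\mathbb EZ=s_2$, which gives the two-sided bound. ∎

**Proof of Theorem 3.1(c).** Let *block $\ell$* of the full run be round $\ell$, or the final step if $\ell=\tau+1$. It has $O(|S_\ell|m_\ell)$ impressions, all of ads in $S_\ell\cup\{i\}$. It is executed only if $\phi$ is not constant on $I_{\ell-1}$. Given the full run, this has probability at most $|I_{\ell-1}|/w$.

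Whether or not round $\ell$ is sound,

$$s|I_\ell|\le\hat y_\ell|I_\ell|+|s-\hat y_\ell|\le120a_\ell+|s-\hat y_\ell|.$$

Thus $\mathbb E[s|I_\ell|]\le121a_\ell$, where an interval that is never formed has length $0$. This bound also holds for $\ell=0$.

The blocks after $\ell_0$ have at most $T$ impressions in total, and all of them require $\phi$ to be nonconstant on $I_{\ell_0}$. By (5.2), the number $P$ of executed pricing impressions satisfies

$$s\,\mathbb EP\lesssim\frac1w\Big(n\sum_{\ell\le\ell_0}a_\ell m_\ell+a_{\ell_0}T\Big)\lesssim\frac{\sqrt{\lambda nT}}w.\tag{5.7}$$

A pricing impression has regret at most $s_1=s+\Delta_i$, and an unused impression has regret $\Delta_i$. Together these impressions contribute at most $sP+T\Delta_i$. Average over $i$ and apply Lemma 5.2. ∎

**Proof of Theorem 3.1(d).** Lemma 5.2 covers selection. At an additive cost of at most $2$, we may assume that $i=1$ and that the full run is clean.

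By (5.4), block $\ell$ is executed with probability $O(a_\ell/(a_\ell+ws_1))$, which is trivially true when $w=0$. Each of its impressions has regret at most $\Delta_2+10a_\ell$. Its expected regret given the full run is therefore at most a constant times

$$|S_\ell|\,\frac{\lambda(\Delta_2+a_\ell)}{a_\ell(a_\ell+ws_1)}.\tag{5.8}$$

For the final step, (5.8) is at most four times its value for round $\tau$. So it suffices to sum over rounds.

If $a_\ell\ge\Delta_2/126$, then (5.8) is $O(\lambda|S_\ell|/a_\ell)$, and every $k\in S_\ell$ has $a_\ell\gtrsim\Delta_k$. These rounds contribute $O(\lambda\sum_{k\ge2}\Delta_k^{-1})$.

If $a_\ell<\Delta_2/126$, then $\ell\ge2$ and

$$\hat y_{\ell-1}-\hat M_{\ell-1}\ge\Delta_2-3a_{\ell-1}\ge60a_{\ell-1}.$$

Since (S) did not stop the run, $|S_\ell|\ge2$ and $a_\ell>\varepsilon/2$. At least half of $S_\ell$ consists of ads $k\ge3$, and each of them has $a_\ell\gtrsim g_k+\varepsilon$. Charge (5.8) equally to these ads. Summing the geometric series for each ad gives the second term of (d). ∎

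**Proof of Corollary 3.1.** Fill the slots from the top. For slot $j$, run $\mathcal M(1,w)$ on the unplaced ads, using $\lfloor T/d\rfloor$ impressions in the first slot. Let $z_j$ be the second largest unplaced score. Given the earlier runs, slot $j$ earns $\theta_j(z_j\pm O(\sqrt{nd/T}))$ in expectation.

Only $j-1$ ads have been removed, so $z_j\ge s_{j+1}$. Let $D_j$ be the sum of the realized welfare losses of the earlier runs. All $j-1$ placed ads and two unplaced ads have score at least $z_j-D_j$, so $z_j\le s_{j+1}+D_j$. Finally, $\mathbb ED_j\lesssim j\sqrt{nd/T}$ by Theorem 3.1(a). ∎

### 5.3 Player-Regret and Lower Bounds

**Proof of Theorem 3.2.** We adapt the averaging argument of [3], hiding two good ads. Let all bids be $1$ and put $t=\varepsilon/12$. Under $P_0$ all CTRs are $1/2$. Under $P_A$, for a pair $A$ of ads, the CTRs in $A$ are raised to $1/2+t$.

The chain rule gives $\mathrm{KL}(P_0\|P_A)\le4t^2\sum_{k\in A}\mathbb E_0T_k$. Averaged over pairs, the sum equals $2T/n$ and $P_0(i\in A)$ equals $2/n$. By the inequalities of Pinsker and Jensen, some pair has

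$$P_A(i\in A)\le2/n+2t\sqrt{T/n}\le5/6.$$

Under $P_A$ the oracle revenue is $1/2+t$, and the mechanism earns at most the winner's score. Hence $\mathrm{Loss}\ge t/6$. ∎

**Proof of Theorem 4.1.** Let advertiser $k$ have value $v$ and bid $\beta$. Let $M$ be its best rival's score, and let $x$ be its probability of winning. By Lemma 5.4, its utility is $x(v\rho_k-\min(\beta\rho_k,M))\pm O(\varepsilon)$.

The welfare bound gives $x(M-\beta\rho_k)_+\lesssim\varepsilon$, so the utility equals $x(v\rho_k-M)\pm O(\varepsilon)$. This is at most $(v\rho_k-M)_++O(\varepsilon)$ for every $\beta$. For $\beta=v$, the difference $(v\rho_k-M)_+-x(v\rho_k-M)$ is at most the welfare loss, which is $O(\varepsilon)$. ∎

The remaining lower bounds rest on a second-order information inequality, in the spirit of the Bhattacharyya bounds.

**Lemma 5.5.** *Suppose an adaptive experiment of bounded length outputs $Y\in[0,1]$ and shows a given ad $N$ times. Let $f(t)$ be the mean of $Y$ when that ad has CTR $\rho+t$, the other CTRs being fixed. For $0<t\le\min(\rho,1-\rho)$,*

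$$f(t)+f(-t)-2f(0)\le\frac{2t^2\,\mathbb EN}{\rho(1-\rho)},$$

*where the expectation is taken at CTR $\rho$.*

*Proof.* Let the ad receive $N_1$ clicks and $N_0$ non-clicks. The likelihood ratios of the two perturbed instances are

$$\Lambda_\pm=(1\pm t/\rho)^{N_1}\big(1\mp t/(1-\rho)\big)^{N_0}.$$

Put $W=\Lambda_++\Lambda_--2$, so that $\mathbb EW=0$. Since $\Lambda_+\Lambda_-\le1$, the AM–GM and Bernoulli inequalities give

$$W\ge2\sqrt{\Lambda_+\Lambda_-}-2\ge2\Lambda_+\Lambda_--2\ge-2t^2\Big(\frac{N_1}{\rho^2}+\frac{N_0}{(1-\rho)^2}\Big).$$

The second difference equals $\mathbb E[YW]\le\mathbb EW_+=\mathbb EW_-$. Now use $\mathbb EN_1=\rho\,\mathbb EN$ and $\mathbb EN_0=(1-\rho)\mathbb EN$. ∎

**Proof of Theorem 4.3.** Append one auction-stage impression to the learning stage, and let $Y$ be the payment collected on it. Then $Y\in[0,1]$, its mean is the expected revenue, and ad $k$ is shown at most $T_k+1$ times.

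Put $h=g_k+4\eta$ and $t=2h/b_k$. Lowering $\rho_k$ by $t$ leaves the oracle revenue at $s_2$. Raising it by $t$ makes the oracle revenue $s_2+g_k+8\eta$, because this number is at most $s_1$. The second difference is therefore at least $g_k+8\eta-4\eta=h$. Lemma 5.5 gives

$$h\le\frac{8h^2(\mathbb ET_k+1)}{b_k^2\rho_k(1-\rho_k)}.\qquad∎$$

**Proof of Theorem 4.2.** Keep the labels of the tied instance. Let $\rho_1=1$, let all rivals bid $1$, and let their largest CTR be $M\in[1/2,3/4]$. When ad 1 has value and bid $v$, write $x(v)$ for its probability of winning and $u(v)$ for its utility. The assumptions give

$$u(v')\ge u(v)+(v'-v)x(v)-r,\qquad0\le u(v)\le vx(v),$$

$$1-x(M+z)\le\omega/z,\qquad x(M-z)\le\omega/z.$$

Put $\kappa=\omega^{-1/J}$. Apply the first inequality upward along the bids $M+(1-M)\kappa^{j-J}$, for $j=0,\dots,J$. The first bid is within $\omega$ of $M$, and each step gains at least its length minus $\omega\kappa+r$. So

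$$u(1)\ge1-M-\omega-J(\omega\kappa+r).$$

Next apply it downward from $1$ along the bids $M-(M/2)\kappa^{j-J}$, for $j=0,\dots,J$. The first step loses at most $1-M+\omega+r$, and each later step loses at most $\omega\kappa+r$. At the last bid, $u(M/2)\le\omega$. So

$$u(1)\le1-M+2\omega+J\omega\kappa+(J+1)r.$$

When all bids are $1$, the statistic $Y=1-(1-p)\mathbf 1\{i=1\}$ lies in $[0,1]$ and has mean $1-u(1)$, which is within $\eta$ of $M$.

Apply Lemma 5.5 to any rival $k$ in the tied instance, with $t=8\eta\le1/4$. Since $n\ge3$, the perturbations $t$, $-t$ and $0$ give $M=1/2+t$, $1/2$ and $1/2$. Hence $4\eta\le8t^2\,\mathbb ET_k$, that is, $\mathbb ET_k\ge1/(128\eta)$. Each of the $n-1$ rivals has gap $1/2$. ∎

**Proof of Corollary 4.1.** Run selection with $\lambda=\log T$. Run pricing with $\lambda=1$ and with $T$ replaced by $T'=\lceil n/\eta^2\rceil$, which satisfies $Cn\le T'\le T$.

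Lemma 5.4 holds for any given winner, and now gives error $O(\eta)$. Lemma 5.2 gives welfare loss $O(\varepsilon)$. The proofs of Theorems 3.1(a) and 4.1 then give the revenue and player-regret bounds.

If $T\ge CH\log T$, selection has regret $O(\sum_{k\ge2}\log T/\Delta_k)$ and $T\,\mathbb E\Delta_i\le1$. By (5.7), the remaining regret is $O(\sqrt{nT'}/w)=O(n/(w\eta))$.

For the last assertion, the upper bound follows by taking $w=1$ and $\eta=\min(n/B,C^{-1/2})$. Conversely, suppose a mechanism has $|\mathrm{Loss}|\le\eta\le1/16$ on all instances. Theorem 4.3 gives $R\ge\frac{n-2}2\big(\frac1{128\eta}-1\big)$ on the tied instance, so $R=O(B)$ forces $\eta\gtrsim n/B$. ∎
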